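\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\e}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Optimal treatment planning with a rough stopping power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal control of the Boltzmann Continuous Slowing-Down equation in a smooth, bounded, convex domain, with distributed and boundary controls. The stopping power is a measurable function of position and energy lying between two positive constants. States are required to be non-negative, with $L^2$ norm bounded in energy. We prove that every non-negative $L^2$ control has a state if and only if the collisionless equation with unit source has a bounded non-negative solution. In this case the quadratic planning problem with uniformly positive control weight has a unique minimizer, and the first-order conditions are necessary and sufficient without any regularity hypothesis. The criterion holds for voxel media. It also holds for finite mixtures with $C^{\beta_1}$ densities and $C^{\beta_2}$ stopping powers, $0<\beta_i<1$, if $\beta_1+\beta_2>1$. If $\beta_1+\beta_2\le1$, there are a mixture of two materials and data for which no minimizer exists in this class of states.
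\end{abstract}

\section{Introduction}

A radiation treatment has to deliver a prescribed dose to a tumour while sparing the surrounding organs. On their way to the target, the particles cross soft tissue, bone and lung, and they lose energy at a different rate in each of these materials. The distribution of the materials is known from a CT scan and is far from smooth. It is therefore natural to ask how much regularity of the medium a theory of treatment planning needs.

A standard model for charged particles is the Boltzmann Continuous Slowing-Down (BCSD) equation \cite{LMFB}. If $\e$ denotes the energy counted downwards from a maximal value, it reads
\begin{equation}\label{bcsd}
\partial_\e\big(S(x,\e)\psi\big)+\Omega\cdot\nabla_x\psi+\sigma_t\psi=K\psi+q .
\end{equation}
The unknown $\psi(x,\Omega,\e)\ge0$ is the fluence at position $x$ in direction $\Omega$. Further, $S$ is the stopping power, $\sigma_t$ the total cross section and $K$ the scattering operator. The planning problem consists in choosing the source $q\ge0$ such that a quadratic distance to a prescription is minimal.

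Building on \cite{FHSch}, Frank, Herty and Sandjo \cite[Theorem 2.2]{FHS} treat this problem when $S$ is a continuous function of the energy alone and the cross sections do not depend on energy. They eliminate $S$ by a change of variable and obtain a unique minimizer. Their optimality system is conditional on additional regularity of the state and of the adjoint state. The change of variable is not available if $S$ depends on $x$.

Later work allows such a dependence, but requires derivatives of $S$. Tervo, Kokkonen, Frank and Herty \cite{TKFH1,TKFH2} develop an $L^2$ theory, including inflow data, adjoint problems and coupled systems, for stopping powers which are at least Lipschitz continuous in energy. Kyprianou, Pim and Pryer \cite{KPP} derive an optimality system for a model with angular diffusion, where $S$ is Lipschitz in both variables and monotone in energy. In \cite{ALP} the stopping power is a monotone Lipschitz function of the energy.

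In this paper we determine exactly which measurable stopping powers, bounded from above and away from zero, make the state equation solvable for all $L^2$ controls, with non-negative states whose $L^2$ norm is bounded in energy. It suffices to test the single source $q\equiv1$ in the absence of collisions. The same test decides whether the optimality system is uniquely solvable for all data. We verify it for classes of media which need not be continuous in either variable, and we find the sharp H\"older threshold for mixtures $S=\sum_j\rho_j(x)S_j(\e)$, the form given by Bragg's additivity rule.

Along a ray, \eqref{bcsd} is a one-dimensional continuity equation with velocity $1/S$. The use of a potential for such equations, and of duality for their adjoints, is taken from Bouchut and James \cite{BJ}. Uniqueness is known if the velocity transports a bounded, strictly positive density \cite{BJ,Gus,DMS}. Non-negative solutions and densities which may vanish are studied by means of Lagrangian flows in \cite{ABRV}. Our uniqueness result, Lemma~\ref{unique}, concerns non-negative solutions with a source and assumes neither a density nor a flow. Other borrowed ideas are credited where they are used.

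\section{Main result}

Let $Z\subset\R^3$ be open, bounded and convex, with smooth boundary and outer normal $\mathbf n$. We put
\[
I=(0,E),\quad X=Z\times\Sp,\quad Q=X\times I,\quad H=L^2(X),
\]
and $\Gamma_\pm=\{(x,\Omega)\in\partial Z\times\Sp:\pm\Omega\cdot\mathbf n(x)>0\}$. External beams enter through a fixed Borel set $\Sigma\subset\Gamma_-\times I$, which may be empty. A control is a function on $P=Q\cup\Sigma$. This set carries the finite measure $\mu$ which equals $dx\,d\Omega\,d\e$ on $Q$ and $|\Omega\cdot\mathbf n|$ times the surface measure on $\Sigma$. Functions on $Q$ are extended by zero to $P$. The parts of $Q$ and $P$ where $\e<t$ are denoted by $Q_t$ and $P_t$, and the norm of $L^\infty(I;H)$ by $\norm{\cdot}_{\infty,2}$. The admissible controls are
\[
L^2_{ad}=\{q\in L^2(P):q\ge0\mbox{ a.e.}\}.
\]
The state equation is
\begin{subequations}\label{state}
\begin{gather}
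\partial_\e(S\psi)+\Omega\cdot\nabla_x\psi+\sigma_t\psi=K\psi+q\quad\mbox{in }Q,\\
\psi=q\mbox{ on }\Sigma,\quad\psi=0\mbox{ on }(\Gamma_-\times I)\setminus\Sigma,\quad\psi=0\mbox{ at }\e=0 .
\end{gather}
\end{subequations}
A \emph{state} of $q$ is a non-negative weak solution $\psi\in L^\infty(I;H)$, see Definition~\ref{weak}. In the case $\sigma_t=0$, $K=0$ we speak of a \emph{free state}. The planning problem is to minimize
\begin{equation}\label{cost}
J(\psi,q)=\int_{Z\times I}\frac{\alpha_1}2\Big(\int_{\Sp}(\psi-\bar\psi)\,d\Omega\Big)^2dx\,d\e+\int_P\frac{\alpha_2}2(q-\bar q)^2d\mu
\end{equation}
over all pairs in which $q\in L^2_{ad}$ and $\psi$ is a state of $q$. Its optimality system consists of \eqref{state} and
\begin{subequations}\label{opt}
\begin{gather}
-S\partial_\e\lambda-\Omega\cdot\nabla_x\lambda+\sigma_t\lambda=K^*\lambda+\alpha_1\int_{\Sp}(\psi-\bar\psi)\,d\Omega\quad\mbox{in }Q,\\
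\lambda=0\mbox{ on }\Gamma_+\times I,\quad\lambda=0\mbox{ at }\e=E,\\
q=\big(\bar q-\lambda/\alpha_2\big)^+\quad\mbox{a.e.\ on }P.\label{proj}
\end{gather}
\end{subequations}
A solution of this system is a triple in which $\psi$ is a state of $q\in L^2_{ad}$ and $\lambda\in L^2(P)$ is understood in the sense of Definition~\ref{adjoint}. We use the following assumptions.
\begin{enumerate}
\item[{\bf A1}] $\sigma_t\in L^\infty(Q)$ is non-negative.
\item[{\bf A2}] $K$ is a bounded, positivity preserving linear operator on $L^2(Q)$. It is causal: if $\psi=0$ on $Q_t$, then $K\psi=0$ on $Q_t$.
\item[{\bf A3}] $S$ is a Borel function on $\bar Z\times\bar I$ with $0<S_{\min}\le S\le S_{\max}<\infty$.
\item[{\bf A4}] $\alpha_1\in L^\infty(Z)$ is non-negative, $\alpha_2\in L^\infty(P)$ has a positive lower bound, $\bar\psi\in L^2(Q)$ and $\bar q\in L^2_{ad}$.
\end{enumerate}

\begin{rem}
Causality means that particles do not gain energy in collisions. Thus (A2) covers all bounded non-negative kernels of elastic scattering and of energy loss, with arbitrary dependence on position and energy. In \cite{FHS} the weight $\alpha_2$ is only required to be positive a.e. The lower bound in (A4) is needed even for $S\equiv1$, see Section~\ref{remarks}.
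\end{rem}

\begin{thm}\label{main}
Assume (A3). The following statements are equivalent.
\begin{enumerate}
\item[(a)] The control $q\equiv1$ has a bounded free state.
\item[(b)] For some $\sigma_t$ and $K$ satisfying (A1) and (A2), every $q\in L^2_{ad}$ has a state.
\item[(c)] For $\sigma_t=0$, $K=0$ and $\alpha_1=\alpha_2=1$, the system \eqref{state}, \eqref{opt} has exactly one solution for each $\bar\psi\in L^2(Q)$ and $\bar q\in L^2_{ad}$.
\end{enumerate}
If they hold, then the following is true for all data satisfying (A1), (A2) and (A4). Every $q\in L^2_{ad}$ has exactly one state, and $\norm{\psi}_{\infty,2}\le C\norm{q}_{L^2(P)}$. The system \eqref{state}, \eqref{opt} has exactly one solution $(\psi^*,q^*,\lambda^*)$, and $(\psi^*,q^*)$ is the unique minimizer of \eqref{cost}.
\end{thm}

Condition (a) can be checked on the coefficient. For functions on $\bar Z\times\bar I$ let
\begin{align*}
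V_\e(a)&=\sup\sum_i\sup_x|a(x,\e_{i+1})-a(x,\e_i)|,\\
V_x(c)&=\sup\sum_i\sup_\e|c(x_{i+1},\e)-c(x_i,\e)|.
\end{align*}
The outer suprema run over finite increasing sequences $(\e_i)$, and over finite sequences $(x_i)$ ordered along a straight line, respectively.

\begin{thm}\label{media}
Assume (A3), and let $\Sigma$ be arbitrary.
\begin{enumerate}
\item[(1)] If $\log S=a+c$ with bounded Borel functions satisfying $V_\e(a)<\infty$ and $V_x(c)<\infty$, then (a) holds.
\item[(2)] Suppose in addition that $a$ is Lipschitz in $\e$, uniformly in $x$, and that $c$ is Lipschitz in $x$, uniformly in $\e$. Then, under (A1), (A2) and (A4), the state $\psi$ of any $q\in L^2_{ad}$ is the only weak solution of \eqref{state} in $L^2(Q)$, regardless of sign. Moreover, $S\psi$ and $\lambda^*|_Q$ belong to $C^0(\bar I;H)$.
\item[(3)] Let $0<\beta_1,\beta_2<1$ and consider mixtures
\[
S=\sum_{j=1}^N\rho_j(x)S_j(\e),\qquad\rho_j\in C^{\beta_1}(\bar Z),\quad S_j\in C^{\beta_2}(\bar I).
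\]
If $\beta_1+\beta_2>1$, every such $S$ satisfies the hypotheses of (2). If $\beta_1+\beta_2\le1$, there is such an $S$, with $N=2$ and $\rho_j,S_j>0$, which violates (a). For this $S$ and $\sigma_t=0$, $K=0$, $\alpha_1=\alpha_2=1$, there are $\bar\psi\in L^2(Q)$ and $\bar q\in L^2_{ad}$ such that \eqref{cost} has no minimizer.
\end{enumerate}
\end{thm}

The setting of \cite{FHS} is contained in part (2) with $a=0$, $c=\log S(\e)$ and $\Sigma=\emptyset$. Note that \eqref{proj} is equivalent to the relation $q=(q-\lambda-\alpha_2(q-\bar q))^+$ used there. The choice $c=0$ covers stopping powers which are Lipschitz in energy and only measurable in space. Part (1) with $a=0$ covers voxel media, in which $S=S_j(\e)$ on each of finitely many convex cells and the $S_j$ are only measurable.

\section{Existence and uniqueness of the minimizer}

Assumption (A3) is in force from now on. We write
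\[
b=1/S,\qquad D=\partial_\e+b\,\Omega\cdot\nabla_x,\qquad\cC=K-\sigma_t,
\]
and first study the collisionless equation for $u=S\psi$.

\begin{defn}\label{weak}
For $u\in L^2(Q)$ and $f\in L^2(P)$ we write $Lu=f$ if
\[
\int_Qu\,D\varphi+\int_Pf\varphi\,d\mu=0
\]
for all $\varphi\in C^1(\bar Q)$ which vanish at $\e=E$ and on $\Gamma_+\times I$. A function $\psi\in L^2(Q)$ is a weak solution of \eqref{state} if $L(S\psi)=q+\cC\psi$.
\end{defn}

The equation $Lu=f$ decouples along lines. Write $x=y+s\Omega$ with $y\perp\Omega$. A line $(y,\Omega)$ which meets $Z$ does so in a \emph{chord} $s_-<s<s_+$. We put $R=I\times(s_-,s_+)$ and denote by $f_-(\e)$ the value of $f\one_\Sigma$ at the entry point. We have $dx=ds\,dy$, and $dy$ equals $|\Omega\cdot\mathbf n|$ times the surface measure at the entry point. Hence $Lu=f$ holds if and only if, on almost every chord,
\begin{equation}\label{chord}
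\int_R\big(u\,(\partial_\e\zeta+b\,\partial_s\zeta)+f\zeta\big)+\int_If_-\,\zeta(\cdot,s_-)=0
\end{equation}
for all $\zeta\in H^1(R)$ vanishing on the sides $\e=E$ and $s=s_+$. One implication is Fubini's theorem. For the other, take $\varphi=\xi(y,\Omega)\zeta(\e,s)$, where $\xi$ is compactly supported in the open set of chords with $s_+>r$. Let $r$ run through the rationals and $\zeta$ through a countable dense subset of $C^1_c((-\infty,E)\times(-\infty,r))$, and conclude by density.

\begin{lem}\label{basic}
On almost every chord the following holds.
\begin{enumerate}
\item[(1)] If $Lw=0$, then $W(\e,s)=\int_{s_-}^sw(\e,s')\,ds'$ belongs to $H^1(R)$, vanishes on the sides $\e=0$ and $s=s_-$, and satisfies $DW=0$.
\item[(2)] Let $u\ge0$ and $Lu=f$. If $0\le\zeta\in H^1(R)$ and $D\zeta=0$, then for a.e.\ $t$
\[
\int(u\zeta)(t,s)\,ds\le\int_0^t\!\!\int f\zeta\,ds\,d\e+\int_0^tf_-\,\zeta(\cdot,s_-)\,d\e .
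\]
\end{enumerate}
\end{lem}
\pf For (1), insert $\zeta=\int_s^{s_+}\xi(\e,s')\,ds'$ with $\xi\in C_c^1([0,E)\times(s_-,s_+))$ into \eqref{chord}. This gives $\int_RW\partial_\e\xi=\int_Rbw\xi$. Thus $\partial_\e W=-bw=-b\,\partial_sW$ and $W(0,\cdot)=0$.

For (2), test \eqref{chord} with $\zeta\chi_1(\e)\chi_2(s)$, where $\chi_1,\chi_2$ are non-increasing cut-off functions vanishing at $E$ and $s_+$. The term $bu\zeta\chi_1\chi_2'$ is non-positive and can be dropped. Now let $\chi_2\to1$ and then $\chi_1\to\one_{(0,t)}$. \epf

Taking $\zeta=1$ and integrating over the chords, we obtain for $u\ge0$
\begin{equation}\label{mass}
\int_Xu(t)\le\int_{P_t}Lu\,d\mu\quad\mbox{for a.e.\ }t .
\end{equation}
The next two lemmas require nothing of $S$ beyond (A3).

\begin{lem}\label{unique}
For $f\in L^2(P)$ there is at most one non-negative $u\in L^2(Q)$ with $Lu=f$.
\end{lem}
\pf Let $u,\hat u$ be two such functions. Fix a chord outside a null set and let $W$ be the potential of $u-\hat u$ from Lemma~\ref{basic}. For $k\ge0$ we apply part (2) of that lemma to $\zeta=\min(1,n(W-k)^+)$, which vanishes at $s=s_-$, and let $n\to\infty$. Since $\partial_sW\le u$, we find for a.e.\ $t$
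\[
\sup_s\,(W(t,s)-k)^+\le\int(u\one_{\{W>k\}})(t,s)\,ds\le\int_0^t\!\!\int|f|\one_{\{W>k\}} .
\]
Let $m(t)$ be the essential supremum of $W^+$ over $(0,t)\times(s_-,s_+)$, and $m(0)=0$. The right-hand side above is monotone in $t$, so it bounds $m(t)-k$ for every $t$. In particular $m$ is finite. The choice $k=m(t')$ with $t'<t$ yields
\begin{equation}\label{m}
0\le m(t)-m(t')\le\int_{t'}^t\!\int|f|\one_{\{W>m(t')\}} .
\end{equation}
Hence $m$ is absolutely continuous, and $W(\e,s)\le m(\e)$ a.e.

Put $\mathcal N=\{(\e,s):W(\e,s)=m(\e)\}$. We sum \eqref{m} over a partition of $[t',t]$ and let the mesh tend to zero. At a point where $W<m$ the indicator eventually vanishes, because $m$ is continuous. By dominated convergence, $m(t)-m(t')\le\int_{t'}^t\int|f|\one_{\mathcal N}$, so
\begin{equation}\label{mprime}
0\le m'(\e)\le\int|f(\e,s)|\,\one_{\mathcal N}(\e,s)\,ds\quad\mbox{for a.e.\ }\e .
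\end{equation}
The gradient of the Sobolev function $W-m$ vanishes a.e.\ on its zero set. Therefore $\partial_sW=0$ and $m'=\partial_\e W=-b\,\partial_sW=0$ a.e.\ on $\mathcal N$. It follows that $m'(\e)=0$ for almost every $\e$ at which the section of $\mathcal N$ has positive length. For almost all other $\e$ the same follows from \eqref{mprime}. Thus $m\equiv0$ and $W\le0$. Exchanging $u$ and $\hat u$ gives $W=0$. \epf

To construct solutions we smooth the density and the flux separately, as in the proof of the superposition principle \cite[Chapter 8]{AGS}. Fix $0\le\eta\in C_c^\infty((0,1)^2)$ with integral one and put $\eta_\delta=\delta^{-2}\eta(\cdot/\delta)$. Let $u\ge0$ and $Lu=f$. On each chord we extend $u$, $bu$ and $f$ by zero outside $R$ and define, by convolution in $(\e,s)$,
\[
u_\delta=\eta_\delta*u+\delta,\qquad j_\delta=\eta_\delta*(bu)+\delta,
\]
\[
f_\delta=\eta_\delta*f+\int_If_-(\e')\,\eta_\delta(\e-\e',s-s_-)\,d\e'.
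\]
The functions $u_\delta,j_\delta$ are smooth and positive on $\bar R$. They equal $\delta$ near the sides $\e=0$ and $s=s_-$, where $f_\delta$ vanishes. For $(\e,s)\in\bar R$, the function $\eta_\delta(\e-\cdot,s-\cdot)$ is admissible in \eqref{chord}. This gives $\partial_\e u_\delta+\partial_sj_\delta=f_\delta$ and hence, for smooth $\theta$,
\begin{equation}\label{smooth}
\partial_\e(\theta u_\delta)+\partial_s(\theta j_\delta)=u_\delta\partial_\e\theta+j_\delta\partial_s\theta+\theta f_\delta\quad\mbox{in }R.
\end{equation}
As $\delta\to0$, we have $u_\delta\to u$ and $j_\delta\to bu$ in $L^2(Q)$. For bounded $h$,
\begin{equation}\label{average}
\int_Qf_\delta h=\int_Pf\,h^\delta d\mu,\qquad h^\delta:=\eta_\delta(-\,\cdot)*(h\one_R).
\end{equation}
In particular $\int_Qf_\delta h\to\int_Pfh\,d\mu$ if $h$ is continuous on $\bar Q$.

\begin{lem}\label{dominate}
Let $u\ge0$, $Lu=f$ and $0\le g\le f$. Then there is $v$ with $0\le v\le u$ and $Lv=g$.
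\end{lem}
\pf On each chord we solve
\[
u_\delta\partial_\e\theta_\delta+j_\delta\partial_s\theta_\delta=g_\delta-\theta_\delta f_\delta,\qquad\theta_\delta=0\mbox{ for }\e=0\mbox{ and for }s=s_-,
\]
by characteristics. The solution is smooth and, like the coefficients, depends measurably on the chord. From $0\le g_\delta\le f_\delta$ we get $0\le\theta_\delta\le1$. By \eqref{smooth},
\[
\int_Q\big(\theta_\delta u_\delta\partial_\e\varphi+\theta_\delta j_\delta\,\Omega\cdot\nabla_x\varphi+g_\delta\varphi\big)=0
\]
for all test functions of Definition~\ref{weak}. If $\theta$ is a weak-$*$ limit point of $\theta_\delta$ in $L^\infty(Q)$, then $v=\theta u$ has the required properties. \epf

Let $\cD$ be the set of those $q\in L^2_{ad}$ which have a free state. By Lemma~\ref{unique} this state is unique. We denote it by $Tq$ and put $Gq=S\,Tq$. The set $\cD$ is a convex cone on which $G$ is additive and positively homogeneous. Lemma~\ref{dominate} shows that
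\begin{equation}\label{solid}
0\le p\le q\in\cD\quad\Longrightarrow\quad p\in\cD\ \mbox{ and }\ Gp\le Gq .
\end{equation}
The following estimate is a version of the Schur test.

\begin{prop}\label{free}
Assume (a) and let $M=\norm{G1}_{L^\infty(Q)}$. Then $\cD=L^2_{ad}$, and $G$ extends to a linear operator on $L^2(P)$ with $LGf=f$ and
\begin{equation}\label{schur}
\norm{Gf(t)}_H^2\le M\norm{f}_{L^2(P_t)}^2\quad\mbox{for a.e.\ }t .
\end{equation}
If $u\ge0$ and $Lu=f$, where $f$ may change sign, then $u=Gf$.
\end{prop}
\pf By \eqref{solid}, $\cD$ contains all bounded non-negative functions. So $G$ defines a positive linear operator on $L^\infty(P)$. For bounded $f$ we have, a.e.\ and for all rational $r$,
\[
0\le G\big((f-r)^2\big)=G(f^2)-2r\,Gf+r^2\,G1 .
\]
Hence $(Gf)^2\le G1\cdot G(f^2)\le M\,G(f^2)$, and \eqref{mass} gives \eqref{schur}. We extend $G$ to $L^2(P)$ by density, which preserves positivity and the identity $LGf=f$. Finally, $u+Gf^-$ and $Gf^+$ are non-negative and both have the source $f^+$. They coincide by Lemma~\ref{unique}. \epf

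\begin{prop}\label{full}
Assume (a), (A1) and (A2), and let $T=bG$. Then $\Xi=(1-T\cC)^{-1}T$ is bounded from $L^2(P)$ to $L^\infty(I;H)$. For $q\in L^2_{ad}$, the function $\Xi q$ is the unique state of $q$.
\end{prop}
\pf For any bounded causal operator $\mathcal B$ on $L^2(Q)$, estimate \eqref{schur} gives
\[
\norm{T\mathcal B\psi}^2_{L^2(Q_t)}\le C\int_0^t\norm{\psi}^2_{L^2(Q_r)}dr .
\]
By iteration,
\begin{equation}\label{volterra}
\norm{(T\mathcal B)^n}^2\le(CE)^n/n!\,.
\end{equation}
Thus $1-T\cC$ is invertible on $L^2(Q)$. The bound on $\Xi$ follows from $\Xi q=T(q+\cC\Xi q)$ and \eqref{schur}. By Proposition~\ref{free}, every state of $q$ satisfies $\psi=T(q+\cC\psi)$ and therefore equals $\Xi q$.

It remains to find a non-negative solution. Let $\kappa=\norm{b\sigma_t}_{L^\infty}$. The operator $\mathcal B=e^{\kappa\e}(\cC+\kappa S)e^{-\kappa\e}$ is positive and causal. By \eqref{volterra}, the series $\phi=\sum_{n\ge0}(T\mathcal B)^nT(e^{\kappa\e}q)$ converges. It is non-negative, and $\phi=T(e^{\kappa\e}q+\mathcal B\phi)\in L^\infty(I;H)$. Definition~\ref{weak} implies
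\begin{equation}\label{shift}
L(e^{\pm\kappa\e}u)=e^{\pm\kappa\e}(Lu\pm\kappa u),
\end{equation}
so $e^{-\kappa\e}\phi$ is a state of $q$. \epf

\begin{thm}\label{existence}
Assume (a) and (A1)--(A4). Then \eqref{cost} has a unique minimizer.
\end{thm}
\pf By Proposition~\ref{full} we have to minimize $j(q)=J(\Xi q,q)$ on the closed convex set $L^2_{ad}$. This functional is continuous, and it is strongly convex by (A4). \epf

\section{First-order optimality conditions}

For rough $S$, the product $S\partial_\e\lambda$ has no meaning as a distribution. In the spirit of \cite{BJ}, we use free states as test functions.

\begin{defn}\label{adjoint}
Let $z\in L^2(Q)$. A function $\lambda\in L^2(P)$ is a weak solution of
\[
-S\partial_\e\lambda-\Omega\cdot\nabla_x\lambda=\cC^*\lambda+z,\qquad\lambda=0\mbox{ on }\Gamma_+\times I\mbox{ and at }\e=E,
\]
if for all $p\in\cD$
\begin{equation}\label{dual}
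\int_P\lambda\,p\,d\mu=\int_Q\big(z+\cC^*(\lambda|_Q)\big)\,Tp .
\end{equation}
\end{defn}

For smooth functions \eqref{dual} is Green's formula, and $\lambda|_\Sigma$ is the trace of $\lambda|_Q$. Under the hypotheses of Theorem~\ref{media}~(2), it implies the usual weak formulation \eqref{distr} below.

\begin{thm}\label{optimality}
Assume (a) and (A1)--(A4). For each $z\in L^2(Q)$, the adjoint equation has the unique weak solution $\lambda=\Xi^*z$. A pair $(\psi,q)$ minimizes \eqref{cost} if and only if there is $\lambda$ such that \eqref{state} and \eqref{opt} hold.
\end{thm}
\pf Since $\cD=L^2_{ad}$ spans $L^2(P)$, identity \eqref{dual} means $(1-\cC T)^*\lambda=T^*z$. The operator $1-\cC T$ is invertible on $L^2(P)$ by \eqref{volterra}, and $\Xi=T(1-\cC T)^{-1}$. This proves the first claim.

Taking $z=\alpha_1\int_{\Sp}(\Xi q-\bar\psi)\,d\Omega$, we find $j'(q)=\lambda+\alpha_2(q-\bar q)$. By convexity, $q\in L^2_{ad}$ is optimal if and only if
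\begin{equation}\label{vi}
\int_P\big(\lambda+\alpha_2(q-\bar q)\big)(p-q)\,d\mu\ge0\quad\mbox{for all }p\in L^2_{ad}.
\end{equation}
This says that $\lambda+\alpha_2(q-\bar q)$ is non-negative and vanishes where $q>0$, which is \eqref{proj}. \epf

We turn to the necessity of (a). The idea of the next proof is to select the part of the unit source which arrives in a given set at a given energy.

\begin{prop}\label{necessary}
If $\cD=L^2_{ad}$, then (a) holds.
\end{prop}
\pf There is a constant $C_0$ with
\begin{equation}\label{c0}
\norm{Gq}_{\infty,2}\le C_0\norm{q}_{L^2(P)},\qquad q\in L^2_{ad}.
\end{equation}
Otherwise we could choose $q_n$ with $\norm{q_n}\le2^{-n}$ and $\norm{Gq_n}_{\infty,2}\ge n$, contradicting $Gq_n\le G(\sum_kq_k)$.

Each $v=Gq$ has a representative which is weakly continuous from $\bar I$ to $H$. It is determined by
\begin{equation}\label{trace}
\int_Xv(t)\chi=\int_{Q_t}(v\,D\chi+q\chi),\qquad\chi\in C_c^1(X),
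\end{equation}
and satisfies $\norm{v(t)}_H\le C_0\norm q$ for every $t$.

Let $f\equiv1$ and $u=Gf$, and form $u_\delta,j_\delta,f_\delta$ as above. Fix $t\in I$ and $\omega\in C_c^\infty(X)$ with $0\le\omega\le1$. On each chord let $\theta_\delta$ solve the backward problem
\begin{gather*}
u_\delta\partial_\e\theta_\delta+j_\delta\partial_s\theta_\delta=0\quad\mbox{for }\e<t,\\
\theta_\delta=\omega\mbox{ for }\e=t,\qquad\theta_\delta=0\mbox{ for }s=s_+,
\end{gather*}
and put $\theta_\delta=0$ for $\e>t$. Then $0\le\theta_\delta\le1$. We multiply \eqref{smooth} by an arbitrary $\varphi\in C^1(\bar Q)$ and integrate over $Q_t$. The sides $\e=0$ and $s=s_-$ contribute $O(\delta)$, and $(\theta_\delta\varphi)^\delta=(\theta_\delta)^\delta\varphi+O(\delta)$ uniformly on $P$. With \eqref{average} we obtain
\[
\int_X\omega\,u_\delta(t)\varphi(t)=\int_{Q_t}\theta_\delta\big(u_\delta\partial_\e\varphi+j_\delta\,\Omega\cdot\nabla_x\varphi\big)+\int_P(\theta_\delta)^\delta\varphi\,d\mu+O(\delta).
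\]
Along a subsequence, $\theta_\delta\rightharpoonup\theta$ weakly-$*$ in $L^\infty(Q)$ and $(\theta_\delta)^\delta\rightharpoonup p$ weakly-$*$ in $L^\infty(P)$. Both limits take values in $[0,1]$ and vanish for $\e>t$. The left-hand side converges by the weak continuity of $u$. Hence
\begin{equation}\label{select}
\int_X\omega\,u(t)\varphi(t)=\int_{Q_t}\theta u\,D\varphi+\int_Pp\,\varphi\,d\mu .
\end{equation}

We use \eqref{select} three times. First, test functions vanishing at $\e=t$ show that $\theta u$ is a non-negative solution on $Q_t$ with source $p$. Lemma~\ref{unique}, with $t$ in place of $E$, gives $\theta u=Gp$ on $Q_t$. Second, comparison with \eqref{trace} gives $Gp(t)=\omega u(t)$. Third, $\varphi\equiv1$ gives $\int_Pp\,d\mu=\int_X\omega u(t)$. Since $p^2\le p$, we conclude that
\[
\int_X\omega^2u(t)^2\le C_0^2\int_Pp^2d\mu\le C_0^2\int_X\omega\,u(t).
\]
By dominated convergence, the resulting inequality also holds when $\omega$ is the indicator of $\{u(t)>C_0^2\}$. This set must therefore be null, and $G1\le C_0^2$. \epf

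\begin{lem}\label{closed}
Let $\sigma_t=0$, $K=0$ and $\alpha_1=\alpha_2=1$. If \eqref{cost} has a minimizer for all $\bar\psi\in L^2(Q)$ and $\bar q\in L^2_{ad}$, then $\cD$ is closed in $L^2(P)$.
\end{lem}
\pf Put $\Phi\psi=\int_{\Sp}\psi\,d\Omega$. We claim that
\begin{equation}\label{c1}
\norm{Tq}_{\infty,2}\le C_1\big(\norm q_{L^2(P)}+\norm{\Phi Tq}_{L^2(Z\times I)}\big),\qquad q\in\cD .
\end{equation}
If not, there are $q_n\in\cD$ with $\norm{q_n}+\norm{\Phi Tq_n}\le2^{-n}$ and $\norm{Tq_n}_{\infty,2}\ge n$. Choose $\bar q=\sum_nq_n$ and $\bar\psi=(4\pi)^{-1}\sum_n\Phi Tq_n$. The cost of the partial sums of $\bar q$ tends to zero, so the optimal control is $\bar q$. Thus $\bar q\in\cD$, and $Tq_n\le T\bar q$ gives a contradiction.

For a Borel set $U\subset\Sp$ we have $T(\one_Uq)=\one_UTq$ by \eqref{chord}, and therefore
\[
\norm{\Phi T(\one_Uq)}\le(|U|E)^{1/2}\norm{T(\one_Uq)}_{\infty,2}.
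\]
Divide $\Sp$ into finitely many sets with $C_1(|U|E)^{1/2}\le\frac12$. For each of them, the last term of \eqref{c1}, applied to $\one_Uq$, can be absorbed on the left. Summation gives $\norm{Tq}_{\infty,2}\le C\norm q$ on $\cD$. If now $q_n\in\cD$ converges to $q$, a weak-$*$ limit point of $Tq_n$ in $L^\infty(I;H)$ is a free state of $q$. \epf

\noindent{\bf Proof of Theorem~\ref{main}.}
Assume (a). The final assertions of the theorem follow from Proposition~\ref{full} and Theorems~\ref{existence} and~\ref{optimality}. They contain (b) and (c).

Assume (b). Let $\psi$ be a state of $q\in L^2_{ad}$ and $\kappa=\norm{b\sigma_t}_{L^\infty}$. By \eqref{shift},
\[
L(e^{\kappa\e}S\psi)=e^{\kappa\e}\big(q+(\cC+\kappa S)\psi\big)\ge q .
\]
Lemma~\ref{dominate} shows that $q\in\cD$, and Proposition~\ref{necessary} gives (a).

Assume (c), and let $(\psi,q,\lambda)$ solve the optimality system. For $p\in\cD$, convexity of $J$, identity \eqref{dual} and relation \eqref{proj} give
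\[
J(Tp,p)-J(\psi,q)\ge\int_P(\lambda+q-\bar q)(p-q)\,d\mu\ge0 .
\]
So a minimizer exists for all data, and $\cD$ is closed by Lemma~\ref{closed}. Suppose that there is $q_0\in L^2_{ad}\setminus\cD$. Let $p_0$ be its projection onto $\cD$ and $r=q_0-p_0$. Then $r^+\ne0$ by \eqref{solid}. As $\cD$ is a convex cone, $\int_Prp\,d\mu\le0$ for all $p\in\cD$. Replacing $p$ by $p\one_{\{r>0\}}\in\cD$, we see that $r^+$ is orthogonal to $\cD$. For $\bar\psi=0$ and $\bar q=0$, the system then has the two solutions $(0,0,0)$ and $(0,0,r^+)$, contrary to (c). Hence $\cD=L^2_{ad}$, and Proposition~\ref{necessary} gives (a). \epf

\section{Heterogeneous media}

We now prove Theorem~\ref{media}. Part (1) rests on the fact that characteristics are monotone both in $s$ and in $\e$. Bounded variation along a cone of directions was used for discontinuous differential equations by Bressan \cite{Bre}.

\medskip
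\noindent{\bf Proof of Theorem~\ref{media} (1).}
We extend $a$ and $c$ by zero to $\R^4$. Since $Z$ is convex, $V_\e(a)$ and $V_x(c)$ remain finite. Mollification increases neither these quantities nor the supremum norms. Let $a_n,c_n$ be mollifications and $S_n=\exp(a_n+c_n)$. Then $S_n\to S$ a.e.\ in $Z\times I$, with uniform positive bounds.

Let $u_n\ge0$ be the solution for $S_n$ and $q\equiv1$ given by characteristics. In terms of the path length, these satisfy $d\e/ds=S_n$ and
\begin{equation}\label{ode}
\frac{du_n}{ds}=S_n+u_n\,\Omega\cdot\nabla_x\log S_n .
\end{equation}
The starting value is $S_n$ on $\Sigma$ and zero elsewhere. On any arc of a characteristic, approximation by Riemann sums gives
\[
\Big|\int\Omega\cdot\nabla_xc_n\,ds\Big|\le V_x(c),\qquad\Big|\int\partial_\e a_n\,d\e\Big|\le V_\e(a).
\]
By the chain rule, $\int\Omega\cdot\nabla_xa_n\,ds+\int\partial_\e a_n\,d\e$ is the increment of $a_n$ along the arc. Hence
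\[
\Big|\int\Omega\cdot\nabla_x\log S_n\,ds\Big|\le V:=V_x(c)+V_\e(a)+2\sup|a|,
\]
and \eqref{ode} yields $u_n\le(E+\sup S_n)e^V$. Since $1/S_n\to b$ in $L^1(Q)$, a weak-$*$ limit point $u\ge0$ of $u_n$ in $L^\infty(Q)$ satisfies $Lu=1$. \epf

\noindent{\bf Proof of Theorem~\ref{media} (2).}
Put $A=e^a$. Then $bA=e^{-c}$, and the function $d=\partial_\e A+\Omega\cdot\nabla_x(bA)$ is bounded. Let $Lw=0$. On almost every chord, the potential $W$ of Lemma~\ref{basic} satisfies
\[
\partial_\e(AW^2)+\partial_s(bAW^2)=d\,W^2 .
\]
Thus $\int(AW^2)(t,s)\,ds\le\int_0^t\int|d|W^2$, and $W=0$ by Gronwall's lemma. Consequently, $Lu=f$ implies $u=Gf$ whatever the sign of $u$. Every weak solution of \eqref{state} therefore equals $\Xi q$.

Next we show that $Gf\in C^0(\bar I;H)$ for all $f$. Here we may take $\Sigma=\Gamma_-\times I$, which only enlarges the class of sources. If $\zeta\in C^1(\bar Q)$ vanishes at $\e=0$, then $A\zeta\in C^0(\bar I;H)$, and $f_\zeta=L(A\zeta)$ is given by
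\[
f_\zeta=d\,\zeta+A\,D\zeta\ \mbox{ in }Q,\qquad f_\zeta=bA\zeta\ \mbox{ on }\Sigma .
\]
We have $Gf_\zeta=A\zeta$. By \eqref{schur}, it suffices to prove that the $f_\zeta$ are dense in $L^2(P)$.

Let $\nu$ be orthogonal to all $f_\zeta$. We denote the reflection $(\Omega,\e)\mapsto(-\Omega,E-\e)$ by a tilde. The reflected stopping power satisfies the same hypotheses; let $\tilde L,\tilde G$ be its operators. Those $\zeta$ which also vanish on $\Gamma_-\times I$ are the reflections of the test functions of Definition~\ref{weak}. They show that $w=\tilde A\,\tilde\nu|_Q$ satisfies $\tilde Lw=(\tilde d/\tilde A)w$. Hence $w=\tilde G((\tilde d/\tilde A)w)$, and $w=0$ by \eqref{schur} and Gronwall's lemma. So $\nu=0$ in $Q$, and the remaining $\zeta$ give $\nu=0$ on $\Sigma$. This proves the density, and with it the continuity of $S\psi=G(q+\cC\psi)$.

Finally, return to the given $\Sigma$ and let $\lambda=\Xi^*z$. By linearity, \eqref{dual} holds for all $p\in L^2(P)$. For $p=f_\zeta$, with $\zeta$ vanishing at $\e=0$ and on $\Gamma_-\times I$, it reads
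\begin{equation}\label{distr}
\int_Q\lambda\,(d\,\zeta+A\,D\zeta)=\int_Q(z+\cC^*\lambda)\,bA\zeta .
\end{equation}
Thus $\tilde L(\tilde A\,\tilde\lambda|_Q)\in L^2(Q)$. By the previous step $A\lambda|_Q$, and hence $\lambda|_Q$, belongs to $C^0(\bar I;H)$. \epf

The threshold in part (3) is that of Young's integral \cite{You}. The splitting below is of paraproduct type \cite{Bon}, and lacunary series are the classical counterexample on the critical line. The following lemma adapts them to the nonlinear expression in \eqref{ode}.

\begin{lem}\label{block}
Let $\beta_1,\beta_2>0$, $\beta_1+\beta_2=1$ and $0<\delta\le1/10$. Among pairs $F_i\in C_c^\infty(0,\delta)$ with H\"older seminorms $[F_i]_{\beta_i}\le1$, the integral
\[
\int\frac{F_1'F_2}{1+F_1F_2}\,ds
\]
is unbounded from above.
\end{lem}
\pf For $B\ge1$ let $\mathcal F_i$ be the set of $F\in C_c^\infty(0,\delta)$ with $[F]_{\beta_i}\le1$ and $|F'|\le B$. Let $\Lambda_B<\infty$ be the supremum of $|\int F_1'F_2|$ over $\mathcal F_1\times\mathcal F_2$. For fixed $0\ne\chi\in C_c^\infty(0,\delta)$, the Weierstrass sums
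\[
F_1=\chi\sum_{k=1}^n2^{-k\beta_1}\sin(2^ks),\qquad F_2=\chi\sum_{k=1}^n2^{-k\beta_2}\cos(2^ks)
\]
are bounded in $C^{\beta_1}$ and $C^{\beta_2}$, uniformly in $n$. They satisfy $\int F_1'F_2=\frac n2\int\chi^2+O(1)$, because the Fourier transform of $\chi^2$ decays rapidly. Hence $\Lambda_B\to\infty$ as $B\to\infty$.

Now choose $F_i\in\mathcal F_i$ with $\int F_1'F_2\ge\Lambda_B/2$. Since $|F_i|\le\delta^{\beta_i}$, the functions $F_i^m/(m\delta^{(m-1)\beta_i})$ belong to $\mathcal F_i$ as well. Therefore
\[
\Big|\int F_1'F_1^{m-1}F_2^m\Big|=\frac1m\Big|\int(F_1^m)'F_2^m\Big|\le m\delta^{m-1}\Lambda_B .
\]
We expand $(1+F_1F_2)^{-1}$ in a geometric series and use $\sum_{m\ge2}m\delta^{m-1}\le19/81<1/4$. The integral in the lemma is then at least $\Lambda_B/4$. \epf

\noindent{\bf Proof of Theorem~\ref{media} (3).}
Let $\beta_1+\beta_2>1$ and $\ell=\log S$. Interpolate the $\rho_j$ linearly between their values at $x$ and $x'$, and the $S_j$ between their values at $\e$ and $\e'$. The resulting sum is a convex combination of four values of $S$, so it is at least $S_{\min}$. Differentiating its logarithm in both interpolation parameters gives
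\[
|\ell(x,\e)-\ell(x',\e)-\ell(x,\e')+\ell(x',\e')|\le C|x-x'|^{\beta_1}|\e-\e'|^{\beta_2}.
\]
This estimate and the $\beta_2$-H\"older continuity in $\e$ persist if we extend $\ell$ to $\R^3\times\R$ by the nearest point projections onto $\bar Z$ and $\bar I$. For $k\ge0$ let
\[
m_k(x,\e)=2^k\int_0^{2^{-k}}\ell(x,\e+r)\,dr,\qquad\ell_k=m_{k+1}-m_k .
\]
With H\"older seminorms taken in $x$, we have, uniformly in $\e$,
\[
\sup|\ell_k|+[\ell_k]_{\beta_1}\le C2^{-k\beta_2},\qquad[\partial_\e\ell_k]_{\beta_1}\le C2^{k(1-\beta_2)}.
\]
Let $c_k$ be the mollification of $\ell_k$ in $x$ at scale $2^{-k}$. Then
\[
|\nabla_xc_k|+|\partial_\e(\ell_k-c_k)|\le C2^{k(1-\beta_1-\beta_2)},
\]
which is summable. Thus $a=m_0+\sum_k(\ell_k-c_k)$ and $c=\sum_kc_k$ satisfy the hypotheses of (2).

Now let $\beta_1+\beta_2\le1$. After increasing $\beta_2$ and translating $Z$, we may assume that $\beta_1+\beta_2=1$ and $0\in Z$. For $n\ge2$ and $\delta_n=4^{-n}$, Lemma~\ref{block} provides $F_{1,n},F_{2,n}\in C_c^\infty(0,\delta_n)$ whose integral is at least $\log(n/\delta_n)$. Put
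\[
f(s)=\sum_nF_{1,n}(s-2\delta_n),\qquad h(s)=\sum_nF_{2,n}(s-2\delta_n).
\]
The summands are supported in the disjoint intervals $(2\delta_n,3\delta_n)$. Hence $f\in C^{\beta_1}$ and $h\in C^{\beta_2}$, both are smooth away from $0$, and $|f|\le16^{-\beta_1}$, $|h|\le16^{-\beta_2}$. The map $\gamma(s)=\int_0^s(1+fh)$ is bi-Lipschitz. So $g=h\circ\gamma^{-1}$ lies in $C^{\beta_2}$ and is smooth away from $0$. We define
\[
S(x,\e)=1+f(x_1)g(\e)=\frac{1+f(x_1)}2\big(1+g(\e)\big)+\frac{1-f(x_1)}2\big(1-g(\e)\big).
\]

Suppose that $u\ge0$ and $Lu=1$. In the region $x_1>0$, $\e>0$ the coefficient is smooth, so there $u$ solves \eqref{ode}, with $S$ in place of $S_n$, along almost every characteristic. As $u\ge0$, its value at the end of almost every arc $s_0\le s\le s_1$ in this region is at least
\begin{equation}\label{lower}
\int_{s_0}^{s_1}S\,\exp\Big(\int_s^{s_1}\Omega\cdot\nabla_x\log S\,ds'\Big)ds .
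\end{equation}
By construction, $(x,\Omega,\e)=(se_1,e_1,\gamma(s))$, $\delta_n\le s\le3\delta_n$, is an arc of a characteristic. It lies in $Q$ for large $n$. Along it, $\Omega\cdot\nabla_x\log S=f'h/(1+fh)$, and $f=0$ on $[\delta_n,2\delta_n]$. For this arc, \eqref{lower} is therefore at least $\delta_n\cdot n/\delta_n=n$. Since \eqref{lower} depends continuously on the arc, $\norm u_{L^\infty}\ge n$. Thus (a) fails.

For $\tau\in I$, the stopping power $S(x,\max(\e,\tau))$ is Lipschitz in $\e$, so it satisfies (a) by part (1). If $q\in L^2_{ad}$ vanishes on $P_\tau$, its free state for this modified coefficient vanishes on $Q_\tau$ by \eqref{schur}. It is then also a free state for $S$. Hence $\cD$ is dense in $L^2_{ad}$. On the other hand, $\cD\ne L^2_{ad}$ by Proposition~\ref{necessary}. So $\cD$ is not closed, and by Lemma~\ref{closed} there are data for which no minimizer exists. \epf

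\section{Remarks and further discussion}\label{remarks}

We close with some comments on the hypotheses and the scope of the results.

\begin{itemize}
\item The criterion is quantitative. Estimate \eqref{schur} and the bound $G1\le C_0^2$ from Proposition~\ref{necessary} show that the norm of $G:L^2(P)\to L^\infty(I;H)$ is exactly $\norm{G1}_{L^\infty}^{1/2}$.

\item Uniqueness in Theorem~\ref{main} depends on the sign of the state. Let $0\in Z$ and $z=x_1-\e$, and take $S=1/3$ for $z>0$ and $S=1$ for $z\le0$. Along characteristics, $dz/d\e$ equals $v_+=3\Omega_1-1$ and $v_-=\Omega_1-1$, respectively. If $\Omega_1<1/3$, a characteristic crosses the interface at most once, and $u$ is multiplied there by $v_+/v_-\le2$. If $1/3<\Omega_1<1$, characteristics leave the interface on both sides, and we start them with $u=0$. Hence (a) holds.

Now consider chords with $1/2<\Omega_1<3/4$. Let $\chi$ be the indicator of the set of $\e\in I$ at which the interface meets the chord. Put $w=\chi(\e-z/v_\pm)/v_\pm$ for $\pm z>0$, and $w=0$ on all other chords. The flux $v_\pm w$ has no jump at $z=0$, so $w$ is a bounded non-zero solution of $Lw=0$.

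\item The lower bound on $\alpha_2$ cannot be replaced by positivity. Let $0\in Z$, $S\equiv1$, $\Sigma=\emptyset$, $\cC=0$, $\alpha_1=1$, $\alpha_2=|x|^2$ and $\bar q=0$. The function $T^*1=\min(E-\e,s_+-s)$ is bounded. For $q_0=T^*1/\alpha_2$ we have $\int\alpha_2q_0^2<\infty$, but $q_0\notin L^2(Q)$. The monotone limit $h$ of $\Phi T\min(q_0,n)$ is at most $C\int_{\R^3}|y|^{-2}|x-y|^{-2}dy=C'/|x|$, so it is square integrable. For $\bar\psi=(1+h)/(4\pi)$, the identity $\int\Phi Tq=\int\alpha_2q_0q$ gives
\[
J(Tq,q)=\mbox{const}+\frac12\norm{\Phi Tq-h}^2+\frac12\int_Q\alpha_2(q-q_0)^2 .
\]
The infimum is approached by $\min(q_0,n)$ and is not attained in $L^2_{ad}$.

\item Theorems~\ref{existence} and~\ref{optimality} use only that the observed quantity is a bounded linear function of $\psi\in L^2(Q)$. They remain valid for the dose $\mathsf D(x)=\int_I\int_{\Sp}S\psi\,d\Omega\,d\e$ and the tracking term $\frac12\int_Z\alpha_1(\mathsf D-\bar{\mathsf D})^2dx$ with $\bar{\mathsf D}\in L^2(Z)$. The adjoint source is then $z=\alpha_1S(\mathsf D-\bar{\mathsf D})$.

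\item We have not treated angular diffusion, pointwise dose constraints, or stopping powers which vanish or blow up. The necessity statements refer to states in $L^\infty(I;H)$. They do not exclude a theory in a larger space, for instance a space of measures.
\end{itemize}

\end{document}
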